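\documentclass{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Find}{\mathrm{Find}}

\begin{document}

\title{Quantum Oracle Identification by Interrupted Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the oracle identification problem (OIP), a black box holds one of $M$ known
Boolean functions on $N$ points, and we have to tell which one. Ambainis et al.\
showed in 2004 that $O(\sqrt{N\log M\log N}\log\log M)$ quantum queries suffice,
with bounded error, when $M>N$. We give a short proof that also reaches the
stronger bounds found later:
(i)~$O(\sqrt{N\log M})$ queries suffice. The algorithm stops the halving method
at a random moment and then corrects the wrong bits of its current guess.
(ii)~With one more classical step, the same proof gives Kothari's optimal bound
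$O\bigl(\sqrt{N\log M/(1+\log(N/\log M))}\bigr)$ for $N\le M\le 2^N$.
The only result we quote in the proofs is the expected cost of the Grover search.
No error reduction, semidefinite program or span program is needed.
\end{abstract}

\section{Introduction}

An {\it oracle} is a Boolean function $f$ on $N$ points whose values can be
obtained only by queries. In the {\it oracle identification problem}, we know a
set $S$ of $M$ functions that contains $f$, and we want to find $f$ with few
queries. For instance, if $S$ consists of the $N$ functions that take the value
$1$ exactly once, then the task is the search problem of Grover \cite{Gro96}.
The main theorem of Ambainis, Iwama, Kawachi, Masuda, Putra and Yamashita
\cite[Theorem~1]{AIK04} states that, for every $S$ with $M>N$, a bounded-error
quantum algorithm can find $f$ with $O(\sqrt{N\log M\log N}\log\log M)$ queries.

The usual starting point is {\it halving} \cite{Lit88}. Guess that $f$ is the
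pointwise majority of the remaining candidates, and search for a point where the
guess is wrong. Such a point rules out at least half of the candidates, so about
$K=\log M$ searches are enough. The trouble is that a single search may cost
$\sqrt N$ queries.

However, a search is slow only when the guess is already nearly right. A guess
with more than $K$ wrong bits is refuted after $O(\sqrt{N/K})$ queries on
average, so all such guesses together take up $O(\sqrt{NK})$ queries. Hence, if
we stop at a random moment in a period several times that long, we probably hold
a guess with at most $K$ wrong bits. We can then forget $S$ and find all those
bits with $O(\sqrt{NK})$ more queries. This is the whole argument.

{\bf Our Contribution.}
We prove two upper bounds on the bounded-error quantum query complexity, both for
an arbitrary set $S$:
(i)~$O(\sqrt{N\log M})$ for $M\ge2$ (Theorem~\ref{main}). This implies the main
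theorem of \cite{AIK04} in its entire range.
(ii)~$O\bigl(\sqrt{N\log M/(1+\log(N/\log M))}\bigr)$ for $2\le N\le M\le2^N$
(Theorem~\ref{tight}). This also implies the $O(\sqrt N)$ bound for $M=N$ of
\cite[Theorem~3]{AIK04}.
Both bounds are due to Kothari \cite{Kot14}, and our contribution is the proof.
It is short because the algorithm never concludes anything from a search that has
found nothing. It acts only on verified values of $f$, so there are no erroneous
intermediate answers to control.

{\bf Related Results.}
The proof in \cite{AIK04} already combines halving with the Grover search, and
distinguishes between many and few wrong bits. There, an unsuccessful search is
used to discard candidates. Each search must therefore be repeated for
reliability, and the threshold is recomputed in every round and estimated by
counting sparse functions. Longer arguments of this kind give the bound~(ii) for
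$M\le 2^{N^a}$ with fixed $a<1$ \cite{AIK07}, and for
$M\le 2^{N/(\log N)^{2+\varepsilon}}$ \cite{AIN09}.

The shortest earlier route to the theorem of \cite{AIK04} that we know is in
\cite[Section~2.2]{Kot14}. It searches for the {\it leftmost} wrong bit, using a
doubling scheme on top of the first-one search of \cite{DHHM06}, which is in turn
built on the Grover search. This subroutine can err, and reducing its error by
repetition gives $O(\sqrt{N\log M}\log\log M)$. To remove the last factor,
Kothari proves a composition theorem for the filtered $\gamma_2$-norm
semidefinite program and applies the characterization of quantum query complexity
in \cite{LMR11}. For the bound~(ii), he also needs an ordering lemma based on
\cite{Heg95} and the solution of an optimization problem over the positions of
the wrong bits. Taghavi's simplified proof \cite{Tag21} replaces the composition
theorem by a span program, and keeps the ordering lemma and the optimization
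problem. The bound~(i) also follows from the general speedup for decision trees
with few wrong guesses \cite{LL16,BT20}, which is proved through the adversary
bound or span programs. Of all these tools, we use only the Grover search.

The individual steps of our algorithm have precedents. The closest to its first
half is the work of Salmon, Strelchuk and Gur \cite{SSG23} on approximate (PAC)
learning. They supply a learner with counterexamples by the Grover search, show
that most of a fixed budget is spent on accurate hypotheses, and output a
time-weighted majority vote. Taking the hypothesis held at a random time is a
standard online-to-batch conversion (see, e.g., \cite{HW95}). The second half is
the well-known way to find all of $K$ marked items with $O(\sqrt{NK})$ queries
(see, e.g., \cite{Amb05}). The extra step for~(ii), a classical query to a
balanced column, is adapted from the proof of \cite[Theorem~3]{AIK04}; see also
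\cite{AIK07}. What we add is the observation that approximation followed by
correction loses only a constant factor, once the number of tolerated wrong bits
is set equal to the number of halving rounds.

\section{Formalization}

We follow the setting of \cite{AIK04}. Let $N=2^n\ge2$. An $N\times M$ {\it OIP}
is a set $S$ of $M\ge2$ distinct functions from $\{0,\ldots,N-1\}$ to $\{0,1\}$.
We view it as a matrix with one row for each function and one column for each
point. An unknown row $f\in S$ is accessible through the {\it oracle call}
$|j\rangle|b\rangle\mapsto(-1)^{b f(j)}|j\rangle|b\rangle$. In particular, one
call is enough to read a value $f(j)$. The {\it query complexity} of $S$ is the
least worst-case number of calls with which a quantum algorithm outputs $f$ with
probability at least $2/3$, for every $f\in S$. All other computation is free.
We allow random bits and intermediate measurements, which can be deferred to the
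end without additional calls. Logarithms are to base~$2$.

We use the multi-target Grover search, on which \cite{AIK04} also relies, in the
following form.

\begin{proposition}[{\cite[Theorem~3]{BBHT98}, \cite[Theorem~3]{BHMT02}}]
\label{search}
There are an absolute constant $c$ and a quantum procedure with the following
properties. Let $g$ be an oracle on $N$ points that has the value $1$ at exactly
$d$ points, where $d$ is unknown. If $d\ge1$, the procedure returns a point $j$
after at most $c\sqrt{N/d}$ calls in expectation, and $g(j)=1$ always holds. If
$d=0$, it keeps making calls forever.
\end{proposition}

The answer is never wrong because the procedure reads $g(j)$ before
returning~$j$.

A {\it guess} is any Boolean function $h$ on the $N$ points, not necessarily in
$S$. Let $d(h)$ be the number of columns $j$ with $h(j)\ne f(j)$. Since $h$ is
known, one call to $f$ implements one call to $f\oplus h$. We write $\Find(h)$
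for a fresh run of the above procedure on $f\oplus h$. Thus, for $h\neq f$, it
returns a column where $h$ is wrong after at most $c\sqrt{N/d(h)}$ expected
calls, and $\Find(f)$ never returns. The {\it majority} of a nonempty set $Z$ of
rows is the guess that takes, in each column, the more frequent value in $Z$
(say $0$ in case of a tie).

\section{General Upper Bound}

The following theorem contains \cite[Theorem~1]{AIK04}.

\begin{theorem}\label{main}
Every $N\times M$ OIP with $M\ge2$ has query complexity $O(\sqrt{N\log M})$.
\end{theorem}

\begin{proof}
Let $K=\lceil\log M\rceil$ and $T=\lceil 9c\sqrt{NK}\,\rceil$. The algorithm is
as follows.

\smallskip
{\it Step 1.}~Set $Z=S$, and choose $t\in\{1,\ldots,T\}$ uniformly at random.

{\it Step 2 (halving).}~Repeat the following round: let $h$ be the majority of
$Z$, compute $j=\Find(h)$, and keep in $Z$ only the rows that differ from $h$ in
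column $j$. Interrupt this step just before its $t$-th oracle call, even in the
middle of a search, and retain the current $h$.

{\it Step 3 (correction).}~Repeat the following round: compute $j=\Find(h)$ and
flip $h(j)$. Interrupt this step just before its $(T+1)$-st oracle call, and
output $h$.
\smallskip

Every run makes fewer than $2T=O(\sqrt{N\log M})$ calls. It remains to bound the
error probability. Fix $f\in S$, and call a guess $h$ {\it far} if $d(h)>K$.

First imagine that Step~2 runs forever, and let $W$ be the number of calls it
makes while its guess is far. The row $f$ is never removed, and each completed
search removes at least half of $Z$. Therefore
\begin{equation}\label{rounds}
\mbox{if $K$ searches have been completed, then $Z=\{f\}$,}
\end{equation}
and the next guess is $f$. So only the first $K$ searches can have a far guess.
Whatever has happened before it, a search with a far guess makes at most
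$c\sqrt{N/K}$ calls in expectation. Hence
\[
\mathrm{E}[W]\le K\cdot c\sqrt{N/K}\le T/9.
\]
The actual Step~2 is an initial part of this endless run, and it ends with a far
guess exactly when the $t$-th call is one of these $W$ calls. Since $t$ is
uniform and independent of the endless run, this has probability at most
$\mathrm{E}[W]/T\le1/9$.

Now suppose that Step~3 starts with a guess that is not far. Each completed
search lowers $d(h)$ by one. Without the interruption, the expected number of
calls until $h=f$ is therefore at most
\[
\sum_{d=1}^{K}c\sqrt{N/d}\le 2c\sqrt{NK}\le 2T/9.
\]
By Markov's inequality, more than $T$ calls are needed with probability at most
$2/9$. Once $h=f$, the guess stays unchanged, because $\Find(f)$ never returns.
Thus the output is wrong with probability at most $1/9+2/9=1/3$.
\end{proof}

\section{Tight Upper Bound}

The error analysis above works for any integer $K\ge1$ that
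satisfies~(\ref{rounds}). We can afford a smaller $K$ if each search removes a
larger part of $Z$, and a few classical queries guarantee this.

\begin{theorem}\label{tight}
Every $N\times M$ OIP with $2\le N\le M\le 2^N$ has query complexity
\[
O\left(\sqrt{\frac{N\log M}{1+\log(N/\log M)}}\right).
\]
\end{theorem}

\begin{proof}
Let
\[
B=2\left(\frac{N}{\log M}\right)^{1/3}\ge2,\qquad
K=\left\lceil\frac{\log M}{\log B}\right\rceil,\qquad
T=\lceil 9c\sqrt{NK}\,\rceil .
\]
Call a column {\it balanced} if each of the values $0$ and $1$ appears there in
more than $|Z|/B$ rows of the current $Z$. Run the previous algorithm with these
$K$ and $T$, and begin every round of Step~2 with the following step.

\smallskip
{\it Step 2a.}~As long as there is a balanced column, read $f$ in such a column
and remove from $Z$ the rows that disagree with the answer. These calls are not
counted toward $t$.
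\smallskip

When a search of Step~2 starts, no column is balanced. So in every column at most
$|Z|/B$ rows differ from the majority, and a completed search leaves at most
$|Z|/B$ rows. The row $f$ is still never removed, and $B^K\ge M$, so
(\ref{rounds}) holds. The analysis in Theorem~\ref{main}, applied to the calls
made by $\Find$, shows that the error probability is at most $1/3$.

Next we count the calls. Each call in Step~2a multiplies $|Z|$ by less than
$1-1/B$. If there are $q$ such calls in the whole run, then $1\le Me^{-q/B}$, and
so $q\le B\log M$. Since $B^2\log B\le B^3=8N/\log M$, we get
\[
q^2\le B^2(\log M)^2\le\frac{8N\log M}{\log B}\le 8NK.
\]
Thus every run makes at most $q+2T=O(\sqrt{NK})$ calls. Finally,
$\log B=1+\frac13\log(N/\log M)$, which is at most $2\log M$ because
$2\le N\le M$. Hence
\[
K\le\frac{3\log M}{\log B}\le\frac{9\log M}{1+\log(N/\log M)},
\]
and the theorem follows.
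\end{proof}

If $N\le M\le N^{a}$ for a constant $a$, the bound is $O(\sqrt N)$, which
includes \cite[Theorem~3]{AIK04}. For all $N<M\le2^N$, some $N\times M$ OIP
requires as many queries as in Theorem~\ref{tight}, up to a constant factor
\cite[Theorem~2]{Kot14}. We do not reprove that lower bound.

\section{Concluding Remarks}

The majority rule enters the proof of Theorem~\ref{main} only through the bound
on the number of rounds. Suppose that some rule for choosing guesses is sure to
propose $f$ after it has been shown at most $K\ge1$ wrong bits, however those
bits are selected. Then the same proof identifies $f$ with $O(\sqrt{NK})$
queries.

Our argument does not give the more general theorem of \cite{LL16,BT20}, in which
$N$ is replaced by the depth of a decision tree. In that setting, correcting one
wrong guess can change which points are queried afterwards, so Step~3 need not
bring the guess closer to the truth. It would be interesting to know whether that
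theorem also has a proof from Proposition~\ref{search} alone.

\end{document}
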